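# JAWBONE: Guaranteed Predictive Inference before the Covariate Shift Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted conformal methods such as JAW need the likelihood ratio between test and training covariates. When this ratio is an unknown exponential tilt in $d$ dimensions, learning it takes order $d$ test covariates. We show that predictive inference takes strictly fewer, with no tail assumptions. We propose **JAWBONE**, the **JA**ckknife+ **W**eighted **B**y **ON**line **E**xchange. It computes positive weights in one pass over the test points, using unlabeled draws from the training distribution as a reference. Its finite-sample coverage bound does not involve the dimension. With $n\le d$ labeled examples and $O(d/\log n)$ test points, its intervals match those of JAW with the true ratio. This holds for tilts of bounded size, every covariate distribution with finite covariance, every label distribution and every symmetric learning algorithm. The order $d/\log n$ is optimal among methods that compute nonnegative weights from covariates. No method of any kind can reduce the combined labeled and test sample size below order $d/\log^6 d$.

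## 1 Introduction

**Auditing without the likelihood ratio** JAW [JAW, 2022] equips any symmetric learning algorithm with predictive intervals of coverage $1-2\alpha$ under covariate shift, and it needs no holdout set. Like weighted conformal prediction [Tibshirani et al., 2019], it takes the likelihood ratio as an input. Both papers create shifts by exponential tilting, so the ratio is available in their experiments. An auditor rarely has it. Typically the training population is well documented, labels are scarce, and the new population is seen only through the test points that have arrived so far.

**The dimension barrier** The usual remedy is to estimate the ratio and plug it in. A dense tilt in $d$ dimensions cannot be estimated from $o(d)$ test points. Doubly robust methods can rely on a model for the labels instead, but no such model can be learned from few labels when their distribution is arbitrary. It would seem that the auditor must either wait for order $d$ test points or guard against the worst shift. We show that neither is necessary.

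**Exchange in place of estimation** Our weights come from stochastic gradient ascent with a step so large that the iterates are mostly noise. We write each step as an exchange of one point between two samples, which makes the stationary law of the iterates exactly Gaussian. A Gaussian kernel factor in the weights then accounts for the noise. The noise costs effective sample size instead of coverage, and this trade gains a factor $\log n$.

**Our contributions are the following:**

1. We develop JAWBONE and prove a dimension-free coverage bound that holds for every test distribution (Theorem 1).
2. We prove that JAWBONE reproduces the intervals of oracle JAW from $O(d/\log n)$ test points (Theorem 2). To our knowledge, this is the first guarantee of this kind that holds for general covariate distributions with $o(d)$ test points and $o(d)$ labels.
3. We prove a matching lower bound for reweighting methods, and a lower bound within logarithmic factors for all methods (Theorem 3).

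## 2 Preliminaries and Related Work

### 2.1 Covariate shift and exponential tilts

We have $n$ training points and a batch of $m$ test points, all independent:
$$(X_i,Y_i)\sim P\times P_{Y|X}\quad(i\le n),\qquad (X_{n+t},Y_{n+t})\sim Q\times P_{Y|X}\quad(t\le m).$$
Here $P$ and $Q$ are distributions on $\mathbb R^d$, and $P_{Y|X}$ is arbitrary. Test labels are never observed. The auditor can draw further unlabeled covariates from $P$. We write $w=dQ/dP$.

The exponential tilts of $P$ are
$$Q_\beta(dx)=e^{\beta^\top x-\psi(\beta)}P(dx),$$
for those $\beta$ whose normalizer $\psi(\beta)$ is finite. This is the model behind weights fitted by logistic regression. Throughout, $x$ may be replaced in the weights by any $d$ features of $x$, so every exponential family is included.

For results on width we use the class
$$\mathcal P_d(B)=\big\{(P,Q_\beta):\ \mathbb E_P XX^\top\preceq I,\ \ \|\beta\|\le B,\ \ \mathrm{KL}(Q_\beta\|P)\le B\big\}.$$
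The first condition is a choice of coordinates. Any $P$ with finite covariance satisfies it after standardization, and then $\|\beta\|^2=\mathrm{Var}_P(\log w)$. The other two conditions limit only the size of the shift.

### 2.2 JAW

Let $\widehat\mu_{-i}$ be the model that a symmetric algorithm fits without training point $i$, and let $R_i=|Y_i-\widehat\mu_{-i}(X_i)|$. Fix $\alpha\in(0,1/2)$. Given a test covariate $x$ and a probability vector $(p_1,\dots,p_{n+1})$, the weighted jackknife+ interval is $[q^-,q^+]$, where
$$
\begin{aligned}
q^+&=\inf\Big\{y:\ \sum_{i\le n}p_i\,\mathbf 1\{\widehat\mu_{-i}(x)+R_i\le y\}\ge1-\alpha\Big\},\\
q^-&=\sup\Big\{y:\ \sum_{i\le n}p_i\,\mathbf 1\{\widehat\mu_{-i}(x)-R_i\ge y\}\ge1-\alpha\Big\}.
\end{aligned}\tag{1}
$$
The interval is infinite exactly when the test weight $p_{n+1}$ exceeds $\alpha$.

For a weight function $v$, let $\widehat C^v_\alpha(x)$ denote this interval with $p\propto(v(X_1),\dots,v(X_n),v(x))$. Constant $v$ gives the jackknife+ [Barber et al., 2021]. The choice $v=w$ gives JAW, which we call the *oracle*.

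### 2.3 Estimated weights

Lei and Candès [2021] bound the coverage loss of plug-in weights by their $L^1$ error. Later work treats clipped weights [Wang and Goel, 2026], the asymptotic effect of weight estimation [Pournaderi, 2026], and the sample complexity of logistic weights [Adil and Błasiok, 2025]. These results rest on an accurate estimate of $w$. Doubly robust calibration [Yang et al., 2024] needs an accurate estimate of either $w$ or the conditional law of the score.

Two approaches use no test sample. Gibbs et al. [2025] cover all ratios in a linear space, and are sharp when its dimension is small compared with $n$. Cauchois et al. [2024] cover a divergence ball, at the price of conservativeness that does not vanish.

### 2.4 Inference without learning

Properties of a distribution on $d$ symbols can be estimated from order $d/\log d$ samples [Valiant and Valiant, 2011]. The explained variance of a linear model can be estimated from $o(d)$ samples [Kong and Valiant, 2018]. Closest to our setting, Celentano and Wainwright [2023] and Chen et al. [2024] estimate means from incomplete data when $d$ is proportional to the sample size. When $d$ exceeds the sample size they rely on the covariance of the design, as we do. They also need a parametric outcome model and a Gaussian or independent-component design.

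Our construction combines several earlier ideas:

- Rosenbaum [1984] removes a logistic parameter by conditioning on its sufficient statistic. Barber and Janson [2022] condition on a noisy statistic.
- Hore and Barber [2025] show that conditioning on a noisy copy of the test point creates a known covariate shift.
- Our update is a form of stochastic maximum likelihood [Younes, 1988]. Its iterate behaves like the demon of Creutz [1983], which measures a temperature by exchanging energy with a system.

## 3 Proposed method

### 3.1 JAWBONE: Jackknife+ weighted by online exchange

Fix a step size $\eta>0$, and for $u\in\mathbb R^d$ define
$$v_u(x)=\exp\big(u^\top x-\tfrac\eta2\|x\|^2\big).$$
Draw $\theta_1\sim N(0,\eta I)$. Then, for $t=1,\dots,m$:

1. *Absorb the test point.* Set $u_t=\theta_t+\eta X_{n+t}$.
2. *Predict.* Report $\widehat C_t=\widehat C_\alpha^{\,v_{u_t}}(X_{n+t})$.
3. *Release a point.* Draw $n$ fresh covariates from $P$. From these and $X_{n+t}$, select one point $\widetilde X_t$ with probability proportional to $v_{u_t}$. Set $\theta_{t+1}=u_t-\eta\widetilde X_t$.

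The method uses the same $n$ leave-one-out fits as JAW. The weights take $O(mnd)$ operations.

Let $T$ be an independent uniform index in $\{1,\dots,m\}$. Our guarantees concern $\widehat C_T$. Equivalently, they hold for each test point when the batch is processed in random order.

### 3.2 JAWBONE predictive interval coverage

**Theorem 1.** *For all $P$, $Q$, $P_{Y|X}$, $n$, $m$, $d$ and $\eta$, and every symmetric algorithm,*
$$\mathbb P\{Y_{n+T}\in\widehat C_T\}\ \ge\ 1-2\alpha-\inf_\beta\sqrt{\frac{\mathrm{KL}(Q\|Q_\beta)}{2}+\frac{\|\beta\|^2}{4\eta m}}.$$

A large step makes this bound sharp, but it can make the interval infinite. For bounded covariates the balance is explicit.

**Corollary 1.** *Suppose that $n\ge2$, $\|X\|^2\le d$ almost surely, $Q=Q_\beta$ and $w\le\kappa$. With $\eta=(\log n)/(4d)$,*
$$\mathbb P\{Y_{n+T}\in\widehat C_T\}\ge1-2\alpha-\|\beta\|\sqrt{\frac{d}{m\log n}},\qquad \mathbb P\{\widehat C_T\text{ is infinite}\}\le\frac{\kappa}{\alpha\sqrt n}.$$

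**Remarks:** The proofs are in Appendix A.

1. *No variance term.* The update $\theta_{t+1}=\theta_t+\eta(X_{n+t}-\widetilde X_t)$ is a stochastic gradient step. The usual analysis of such steps gives an error $\|\beta\|^2/(2\eta m)+O(\eta d)$, which is small only when $m\gg d$. The term $\eta d$ is absent from Theorem 1. It reappears in the logarithm of the sample size that the weights require, as in importance sampling [Chatterjee and Diaconis, 2018]. We can therefore afford $\eta d$ of order $\log n$.
2. *Other conformal methods.* With the same weights, weighted split and full conformal prediction satisfy Theorem 1 with $\alpha$ in place of $2\alpha$.

**Proof sketch:**

1. *Setup:* Hide the test point at a random position $J$ among $n$ draws from $P$.
2. *Equilibrium:* If $\theta_t\sim N(\beta,\eta I)$ and $Q=Q_\beta$, then given $u_t$ and the points, $J$ is distributed exactly as the JAWBONE weights. The unknown $\beta$ cancels.
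3. *An entropy budget:* Away from equilibrium, any error in the weights lowers the relative entropy of $\theta_t$ by at least as much. The initial relative entropy is $\|\beta\|^2/(2\eta)$ in every dimension.
4. *Connection to JAW:* The positions at which the interval would fail carry weight at most $2\alpha$.

### 3.3 JAWBONE predictive interval width

Coverage alone can be achieved by very wide intervals, so we also compare with the oracle. For $0<\varepsilon<\alpha$, we say that a method **$\varepsilon$-tracks JAW** on a class if
$$\mathbb P\Big\{\widehat C^w_{\alpha+\varepsilon}(X_{n+T})\subseteq\widehat C_T\subseteq\widehat C^w_{\alpha-\varepsilon}(X_{n+T})\Big\}\ge1-\varepsilon$$
for every $(P,Q)$ in the class, every $P_{Y|X}$ and every symmetric algorithm.

**Theorem 2.** *For every $\varepsilon\in(0,\alpha)$ and $B>0$ there are constants $C_0$ and $C$, depending only on $\varepsilon$ and $B$, such that JAWBONE with $\eta=C_0/m$ $\varepsilon$-tracks JAW on $\mathcal P_d(B)$ whenever*
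$$\min(m,n)\ge C\qquad\text{and}\qquad m\,\log\min(m,n)\ge C\,d.$$

**Remarks:** The proof is in Appendix B.

1. *Sublinear sample sizes.* For $n\le d$ with $n$ large, it suffices that $m=O(d/\log n)$. For instance, $n=d^{0.1}$ labels and $O(d/\log d)$ test points are enough.
2. *The weights are not estimates.* In the Gaussian example of Appendix C.1, the test batch reduces the variance of each coordinate of $\beta$ from $1/(2d)$ to $1/(2d+m)$. When $m=o(d)$, almost all of the uncertainty about $w$ remains. Individual weights are then inaccurate, yet the sums in (1) are accurate.

**Proof sketch:**

1. *Spread:* By symmetry, the test point rarely receives a large weight. The weights approximate the conditional law of $J$, so large weights carry little total mass.
2. *Insensitivity:* Independent covariates have small inner products. Hence absorbing the test point barely changes the weight vector.
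3. *Two descriptions of $J$:* The position $J$ follows the oracle weights given $\theta_t$, and it nearly follows our weights given $u_t$. With insensitivity, this forces the two vectors to nearly agree on any set chosen independently of $\theta_t$.

## 4 Lower bounds

A **reweighting rule** computes a probability vector from the covariates, possibly at random and with full knowledge of $P$, and inserts it in (1). JAWBONE is such a rule. So is JAW with any nonnegative weights fitted to the covariates, such as those from a classifier, kernel mean matching or entropy balancing.

**Theorem 3.** *For every $\alpha\le1/4$ there are $\varepsilon,c>0$ such that the following hold for all sufficiently large $n$ and $d$, even when $P$ is known.*

*(a) If $m\log n\le c\,d$, then no reweighting rule $\varepsilon$-tracks JAW on $\mathcal P_d(1)$.*

*(b) If $\max(m,n)\le c\,d/\log^6d$, then no method at all $\varepsilon$-tracks JAW on $\mathcal P_d(1)$.*

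**Remarks:** The proof is in Appendix C.

1. *A sharp order.* For $n\le d$, Theorems 2 and 3(a) show that reweighting needs exactly order $d/\log n$ test points.
2. *No polynomial saving.* For explained variance, moment methods save a power of $d$ [Kong and Valiant, 2018]. Part (b) rules out such a saving on $\mathcal P_d(1)$, including for methods that use the labels or negative weights.

## 5 Conclusion and Future Work

Predictive inference under an unknown exponential tilt needs fewer test points than learning the tilt. The saving holds for all covariate distributions with finite covariance, and a one-pass algorithm attains it with a dimension-free coverage bound.

The results have limits. The saving concerns test points and labels. The method also uses $mn$ unlabeled draws from $P$, and Theorem 2 uses the covariance of $P$ to standardize the covariates. The constants in Theorem 2 are large, and we report no experiments. It remains open how few unlabeled draws suffice, and which power of $\log d$ is optimal for unrestricted methods.

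## Appendix A: Proofs of Theorem 1 and Corollary 1

Fix $\beta$ with $\delta=\mathrm{KL}(Q\|Q_\beta)<\infty$. If there is no such $\beta$, there is nothing to prove.

**Step 1: Setup.** Fix $t$ and write $\theta=\theta_t$, $u=u_t$. Insert $X_{n+t}$ at an independent uniform position $J\in\{1,\dots,n+1\}$ among the $n$ fresh covariates of round $t$. Call the resulting tuple $W=(W_1,\dots,W_{n+1})$.

The pair $(W,J)$ is independent of $\theta$. It has density $w(W_J)$ with respect to $\mathbb P_0=P^{n+1}\times\mathrm{Uniform}$. Also $u=\theta+\eta W_J$. Define
$$\widehat p_j=\frac{v_u(W_j)}{\sum_kv_u(W_k)},\qquad D_t=\mathbb E\,\mathrm{KL}\big(\mathcal L(J\mid u,W)\,\big\|\,\widehat p\big),\qquad H_t=\mathrm{KL}\big(\mathcal L(\theta_t)\,\big\|\,N(\beta,\eta I)\big),$$
where $\mathcal L$ denotes the law of a random variable.

**Step 2: Equilibrium.** Consider the reference law under which $\theta\sim N(\beta,\eta I)$ and, independently, $(W,J)$ has density $e^{\beta^\top W_J-\psi(\beta)}$ with respect to $\mathbb P_0$.

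Let $\varphi$ be the $N(0,\eta I)$ density. Expanding the square gives
$$\varphi(u-\eta x-\beta)\,e^{\beta^\top x}=\varphi(u-\beta)\,v_u(x).$$
So under the reference law, $(u,W,J)$ has density proportional to $\varphi(u-\beta)\,v_u(W_J)$. In particular, the reference law of $J$ given $(u,W)$ is exactly $\widehat p$.

**Step 3: The entropy budget.** The relative entropy of the actual law of $(\theta,W,J)$ with respect to the reference law is $H_t+\delta$. The map $(\theta,W,J)\mapsto(u,W,J)$ is a bijection. The chain rule and Step 2 therefore give
$$H_t+\delta=G_t+D_t,$$
where $G_t$ is the relative entropy between the actual and reference laws of $(u,W)$.

The algorithm obtains $\theta_{t+1}=u-\eta W_I$ from $(u,W)$ by drawing $I\sim\widehat p$. Under the reference law, $(u,W,I)$ is distributed as $(u,W,J)$, so $u-\eta W_I\sim N(\beta,\eta I)$. The data processing inequality gives
$$H_{t+1}\le G_t=H_t+\delta-D_t.$$
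Since $H_1=\|\beta\|^2/(2\eta)$ and $H_{m+1}\ge0$, summing yields $\sum_tD_t\le m\delta+\|\beta\|^2/(2\eta)$.

Let $\tau_t=\mathbb E\,\mathrm{TV}(\mathcal L(J\mid u,W),\widehat p)$. By Pinsker's and Jensen's inequalities,
$$\frac1m\sum_{t=1}^m\tau_t\le\sqrt{\frac\delta2+\frac{\|\beta\|^2}{4\eta m}}.\tag{2}$$

The training covariates, like the fresh covariates of round $t$, are $n$ draws from $P$ independent of $(\theta_t,X_{n+t})$. So $\tau_t$ is unchanged if we build $W$ from the *training* covariates, and we do so from now on. Then $\widehat p$ is the weight vector of $\widehat C_t$.

Let $Z$ be the tuple $W$ together with its $n+1$ labels, indexed by position. Given $(\theta,W,J)$, the labels are independent draws from $P_{Y|X=W_j}$. Hence $\mathcal L(J\mid u,Z)=\mathcal L(J\mid u,W)$.

**Step 4: Connection to JAW.** This step is the strange-point argument of Barber et al. [2021] and JAW [2022]. For $j\ne k$, let $R_{jk}$ be the absolute residual of point $j$ under the model fitted to $Z$ without $j$ and $k$. Set $A_{jk}=\mathbf 1\{R_{jk}>R_{kj}\}$ and $A_{jj}=0$. Let
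$$\mathcal S=\Big\{j:\ \sum_k\widehat p_kA_{jk}\ge1-\alpha\Big\},\qquad s=\widehat p(\mathcal S).$$
Because $A_{jk}+A_{kj}\le1$,
$$(1-\alpha)s\le\sum_{j\in\mathcal S}\sum_k\widehat p_j\widehat p_kA_{jk}\le\frac{s^2}2+s(1-s),$$
and so $s\le2\alpha$.

Suppose the test label exceeds $q^+$. Then it exceeds $\widehat\mu_{-k}(X_{n+t})+R_k$ on a set of training points $k$ of weight at least $1-\alpha$. Each of these has $A_{Jk}=1$, so $J\in\mathcal S$. The same holds if the label is below $q^-$.

The set $\mathcal S$ is a function of $(u,Z)$. Therefore
$$\mathbb P\{Y_{n+t}\notin\widehat C_t\}\le\mathbb P\{J\in\mathcal S\}\le\mathbb E\,\widehat p(\mathcal S)+\tau_t\le2\alpha+\tau_t.$$
Averaging over $t$ and applying (2) proves Theorem 1. ∎

For weighted split or full conformal prediction, take $\mathcal S$ to be the indices whose score exceeds the weighted $(1-\alpha)$-quantile. This set has weight at most $\alpha$.

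**Proof of Corollary 1.** The coverage bound follows by substitution. Since $u=\theta+\eta W_J$,
$$\frac1{\widehat p_J}=\sum_k\exp\Big(\theta^\top(W_k-W_J)-\frac\eta2\|W_k-W_J\|^2\Big).\tag{3}$$
Here $\frac\eta2\|W_k-W_J\|^2\le\frac12\log n$. So $1/\widehat p_J\ge N/\sqrt n$, where $N=\#\{k:\theta^\top W_k\ge\theta^\top W_J\}$.

An infinite interval therefore requires $N<\sqrt n/\alpha$. For each $\theta$, this event has $\mathbb P_0$-probability at most $1/(\alpha\sqrt n)$. The actual law of $(W,J)$ has density at most $\kappa$ with respect to $\mathbb P_0$, which gives the bound. ∎

## Appendix B: Proof of Theorem 2

Set
$$\zeta=\frac{\varepsilon^4}{5000},\qquad C_0=\frac{B^2}{4\zeta^2},\qquad \ell=\frac1{10}\log\min(m,n).$$
By (2), the average of the $\tau_t$ is at most $\zeta$.

Fix $t$, keep the notation of Appendix A, and write $\tau=\tau_t$. Let $p_j\propto w(W_j)$ be the oracle weights. We repeatedly use that, **given $Z$, the position $J$ has law $p$ and is independent of $\theta$.**

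**Step 1: The test point is typical.** Call indices $j$ and $k$ *linked* if $j=k$ or $\eta|W_j^\top W_k|>\zeta$. Call $j$ *good* if

- $\eta\|W_j\|^2\le\ell$,
- $p_j\le e^\ell/(n+1)$, and
- $j$ is linked to at most $(n+1)e^{-5\ell}$ indices.

These notions depend only on $Z$.

Under $\mathbb P_0$ we have $\mathbb E\|W_1\|^2\le d$, $\ \mathbb E(W_1^\top W_2)^2\le d$ and $\mathbb E\,p_J=1/(n+1)$. Markov's inequality gives
$$\mathbb P_0\{J\text{ is not good}\}\le\frac{\eta d}{\ell}+e^{-\ell}+e^{5\ell}\Big(\frac1n+\frac{\eta^2d}{\zeta^2}\Big).\tag{4}$$
The hypotheses give $\eta d/\ell\le10C_0/C$, $\ e^{-\ell}\le C^{-1/10}$ and $e^{5\ell}/n\le C^{-1/2}$. If $C\ge10C_0$, then $\eta d\le\ell$, and so $e^{5\ell}\eta^2d\le C_0(\log m)/\sqrt m$. Thus the right side of (4) tends to zero uniformly as $C\to\infty$.

The law of $(W,J)$ has relative entropy at most $B$ with respect to $\mathbb P_0$. So every event $E$ satisfies $\mathbb P(E)\log(1/\mathbb P_0(E))\le B+\log2$. We can therefore choose $C=C(\varepsilon,B)$ so that
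$$\mathbb P\{J\text{ is not good}\}\le\zeta\qquad\text{and}\qquad e^{-\ell}\le\zeta.$$

**Step 2: The weights are spread out.** Let $N_j$ be the number of good $k$ with $\theta^\top W_k\ge\theta^\top W_j$. For good $J$ and $k$ we have $\frac\eta2\|W_k-W_J\|^2\le2\ell$. So if $J$ is good, (3) gives $1/\widehat p_J\ge e^{-2\ell}N_J$.

At most $(n+1)e^{-2\ell}$ good indices $j$ have $N_j<(n+1)e^{-2\ell}$. Their total $p$-mass is at most $e^{-\ell}\le\zeta$. Consequently the set
$$\mathcal B=\big\{j:\ j\text{ is not good, or }\ \widehat p_j>e^{4\ell}/(n+1)\big\}$$
satisfies $\mathbb P\{J\in\mathcal B\}\le2\zeta$. Since $\mathcal B$ is a function of $(u,Z)$,
$$\mathbb E\,\widehat p(\mathcal B)\le2\zeta+\tau.$$

**Step 3: The weights barely depend on $J$.** Define a probability vector by
$$\bar p_j\propto v_\theta(W_j)\,\mathbf 1\{j\text{ is good}\},$$
with $\bar p=p$ if no index is good. It depends only on $(\theta,Z)$. Let $F$ be the set of good indices that are not linked to $J$.

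If $J$ is good, the indices outside $\mathcal B$ that are linked to $J$ have $\widehat p$-mass at most $e^{-5\ell}e^{4\ell}\le\zeta$. Adding the mass of $\mathcal B$ and the probability that $J$ is not good gives
$$\mathbb E\,\widehat p(F^c)\le4\zeta+\tau.$$

Given $(\theta,Z)$ and a good index $j$, the probability that $J$ is good and linked to $j$ is at most $e^{-5\ell}e^{\ell}\le\zeta$. Averaging over $j\sim\bar p$, and again adding the probability that $J$ is not good, gives
$$\mathbb E\,\bar p(F^c)\le2\zeta.$$

For $j\in F$, the ratio $v_u(W_j)/v_\theta(W_j)=e^{\eta W_J^\top W_j}$ lies in $[e^{-\zeta},e^\zeta]$. So $\widehat p(\cdot\mid F)$ and $\bar p(\cdot\mid F)$ are within $2\zeta$ in total variation. It follows that $\mathrm{TV}(\widehat p,\bar p)\le\widehat p(F^c)+\bar p(F^c)+2\zeta$, which also holds trivially when $F$ is empty. Hence
$$\mathbb E\,\mathrm{TV}(\widehat p,\bar p)\le8\zeta+\tau.\tag{5}$$

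**Step 4: Agreement on a fixed set.** Condition on $Z$ throughout this step. Let $e(Z)$ be the conditional mean of $\mathrm{TV}(\widehat p,\bar p)$, and let $\tau(Z)$ be that of $\mathrm{TV}(\mathcal L(J\mid u,Z),\widehat p)$.

Fix a set $S$ of indices, and put $\widehat\Delta=\widehat p(S)-p(S)$ and $\bar\Delta=\bar p(S)-p(S)$. Then
$$\widehat\Delta^2=\bar\Delta\,\big(\mathbf 1_S(J)-p(S)\big)+(\widehat\Delta-\bar\Delta)\big(\mathbf 1_S(J)-p(S)\big)-\widehat\Delta\,\big(\mathbf 1_S(J)-\widehat p(S)\big).$$
We bound the means of the three terms.

- The first has mean zero, because $J\sim p$ is independent of $\bar\Delta$.
- The second has mean at most $e(Z)$.
- The third has mean at most $\tau(Z)$ in absolute value, because $\widehat\Delta$ is a function of $(u,Z)$ bounded by one.

Since $|\bar\Delta^2-\widehat\Delta^2|\le2|\bar\Delta-\widehat\Delta|$, we obtain
$$\mathbb E\big[(\bar p(S)-p(S))^2\,\big|\,Z\big]\le3e(Z)+\tau(Z).\tag{6}$$
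This holds for every $S$, and $\bar p$ is independent of $J$ given $Z$. So (6) also holds conditionally on $(Z,J)$, for any set $S$ determined by $(Z,J)$.

**Step 5: Agreement of the intervals.** As $y$ varies, the index sets summed over in (1) form two nested families. Both are determined by $(Z,J)$. If $|\widehat p(S)-p(S)|\le\varepsilon$ on both families, then (1) gives the inclusions in the definition of tracking.

In each family, group the sets by the value of $p(S)$ into bins of width $\varepsilon/3$. Keep the smallest and largest set of each bin. At most $16/\varepsilon$ sets are kept in total. By nesting,
$$\sup_S|\widehat p(S)-p(S)|\le\mathrm{TV}(\widehat p,\bar p)+\frac\varepsilon3+\max_{S\text{ kept}}|\bar p(S)-p(S)|.$$
By Markov's inequality, (5) and (6), the left side exceeds $\varepsilon$ with probability at most
$$\frac3\varepsilon(8\zeta+\tau_t)+\frac{16}\varepsilon\cdot\frac9{\varepsilon^2}(24\zeta+4\tau_t).$$
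The average of this over $t$ is at most $4059\,\zeta/\varepsilon^3<\varepsilon$. ∎

## Appendix C: Proof of Theorem 3

Both parts use labels in $\{0,1\}$ and the algorithm that always predicts $0$. The interval (1) is then

- $\{0\}$ if $p_{n+1}+\sum_{i\le n}p_iY_i\le\alpha$, and
- $[-1,1]$ if this fails and $p_{n+1}\le\alpha$.

Let $\theta^*$ be the probability that a test label equals one. On $\mathcal P_d(1)$ we have $\mathbb E_P\,w\log w\le1$, so the ratios are uniformly integrable. By the weak law of large numbers, the oracle weights satisfy $p_{n+1}\to0$ and $\sum_{i\le n}p_iY_i-\theta^*\to0$ in probability, uniformly over the class.

Hence, with probability at least $1-\varepsilon-o(1)$, a method that $\varepsilon$-tracks JAW must output

- $\{0\}$ when $\theta^*$ stays below $\alpha-\varepsilon$ by a fixed margin, and
- $[-1,1]$ when $\theta^*$ stays above $\alpha+\varepsilon$ by a fixed margin.

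Below, $\Phi$ is the standard normal distribution function, and limits are taken as $n,d\to\infty$.

### C.1 Reweighting rules

Suppose that a reweighting rule $\varepsilon$-tracks JAW with $\varepsilon\le\alpha/100$. Let $P=N(0,I)$ and draw $\beta\sim N(0,I/(2d))$, so that $Q=N(\beta,I)$. Then $\|\beta\|\to1/\sqrt2$ in probability, and the pair lies in $\mathcal P_d(1)$ with probability tending to one.

Given all covariates, $\beta\sim N(\bar\beta,\sigma^2I)$, where $\sigma^2=1/(2d+m)$ and $\mathbb E\|\bar\beta\|^2=m\sigma^2/2$. The conditional probability that $\beta^\top X_i>0$ is $\Phi\big(\bar\beta^\top X_i/(\sigma\|X_i\|)\big)$.

For $i\le n$, the direction $X_i/\|X_i\|$ is independent of $\bar\beta$ and is sub-Gaussian with variance proxy $1/d$. The sub-Gaussian maximal inequality gives
$$\mathbb E\max_{i\le n}\Big|\mathbb P\{\beta^\top X_i>0\mid\text{covariates}\}-\frac12\Big|\le\rho:=\sqrt{\frac{m\log(2n)}{2\pi d}}.\tag{7}$$

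On the same covariates, consider two label distributions:
$$Y^+=\xi^+\,\mathbf 1\{\beta^\top X>0\},\qquad Y^-=\xi^-\,\mathbf 1\{\beta^\top X<0\}.$$
Here $\xi^+\sim\mathrm{Bernoulli}(1.6\alpha)$ and $\xi^-\sim\mathrm{Bernoulli}(2\alpha)$ are independent of everything else. The corresponding values of $\theta^*$ tend to
$$1.6\alpha\,\Phi(1/\sqrt2)>1.2\alpha\qquad\text{and}\qquad2\alpha\,\Phi(-1/\sqrt2)<0.5\alpha.$$
So the rule must output $[-1,1]$ for $Y^+$ and $\{0\}$ for $Y^-$, each with probability at least $1-\varepsilon-o(1)$.

The rule uses the same weights $\widehat p$ in both cases. When both outputs are as required, $\sum_{i\le n}\widehat p_i(Y_i^+-Y_i^-)>0$ and $\widehat p_{n+1}\le\alpha$. The sum is never below $-1$. Therefore
$$\mathbb E\sum_{i\le n}\widehat p_i(Y_i^+-Y_i^-)\ge-2\varepsilon-o(1),\qquad s:=\mathbb E\sum_{i\le n}\widehat p_i\ge0.7.$$
The weights are nonnegative, so (7) bounds the first expectation above by
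$$1.6\alpha\Big(\frac s2+\rho\Big)-2\alpha\Big(\frac s2-\rho\Big)\le\alpha\,(3.6\rho-0.14).$$
Thus $\rho\ge1/30-o(1)$. This is impossible if $m\log n\le cd$ with $c$ small. ∎

### C.2 Arbitrary methods

We use two priors with matching moments, following Lepski et al. [1999].

**Step 1: The priors.** Let $k=\lceil\log_2d\rceil$. Let $L\in\{k,k+1\}$ be odd, and put $K=6L$. With $T_L$ the Chebyshev polynomial of degree $L$, define
$$g(z)=\Big(\frac{6\,T_L(z/K)}{z}\Big)^6,\qquad \sigma_j=(-1)^j\,g(j)\,\frac{\binom{2K}{K+j}}{\binom{2K}{K}}\quad(|j|\le K).$$
The function $g$ is an even polynomial of degree $K-6$. It satisfies $g(0)=1$, and $g(j)\le(6/j)^6$ for $0<|j|\le K$. So $\sum_j(1+j^4)|\sigma_j|$ is bounded by an absolute constant.

A finite difference of order $2K$ annihilates polynomials of degree below $2K$. Hence $\sum_j\sigma_jf(j)=0$ for every polynomial $f$ of degree at most $K$. Taking $f=1$ and using $\sigma_0=1$ and $\sigma_{-j}=\sigma_j$ gives $\sum_{j\ge1}\sigma_j=-1/2$.

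Set $s_j=h(j-\frac12)$, where the absolute constant $h$ is large enough that $\Phi(-h/2)\sum_j|\sigma_j|\le1/4$. Since $|\Phi(s_j)-\mathbf 1\{j\ge1\}|\le\Phi(-h/2)$, we get
$$\sum_j\sigma_j\Phi(s_j)\le-\frac14.$$

Choose an absolute constant $\lambda>0$ with $\lambda\sum_j|\sigma_j|(1+s_j^4)\le1/16$. Let $\pi_0$ put mass $\lambda\max(\sigma_j,0)$ at $s_j$, and let $\pi_1$ put mass $\lambda\max(-\sigma_j,0)$ there. Both put their remaining mass at zero. These probability measures have the following properties:

- They are supported on $[-R,R]$, where $R=2hK$.
- Their first $K$ moments agree, and their fourth moments are at most $1/16$.
- The numbers $a_i=\int\Phi\,d\pi_i$ satisfy $a_1-a_0\ge\lambda/4$ and $a_i\ge15/32$.

**Step 2: The instance.** Let $b=\lceil4k^2R^4\rceil=O(\log^6d)$ and $M=\lfloor d/(b+1)\rfloor$. For small $c$, the hypothesis gives $m,n\le M$.

Under $P$, draw a uniform block $\Lambda\in\{1,\dots,M\}$ and an independent $G\sim N(0,I_b)$. Let $X$ equal $\sqrt M\,(1,G)$ in block $\Lambda$ and zero elsewhere. Then $\mathbb E_PXX^\top\preceq I$.

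Under hypothesis $i\in\{0,1\}$, each block $j$ independently receives a radius $r_j\sim\pi_i$ and a uniform unit vector $V_j\in\mathbb R^b$. Set
$$w(X)=\exp\big(r_\Lambda V_\Lambda^\top G-r_\Lambda^2/2\big),\qquad Y=\xi\,\mathbf 1\{V_\Lambda^\top G>0\},\qquad \xi\sim\mathrm{Bernoulli}\Big(\frac{2\alpha}{a_0+a_1}\Big).$$
This $w$ is an exponential tilt, with
$$\|\beta\|^2=\frac1M\sum_j\Big(r_j^2+\frac{r_j^4}4\Big),\qquad\mathrm{KL}(Q\|P)=\frac1{2M}\sum_jr_j^2.$$
Under $Q$ the block is still uniform, and $G\sim N(r_\Lambda V_\Lambda,I_b)$.

Since $R^8/M\to0$, Chebyshev's inequality applies to these block averages. It shows that $(P,Q)\in\mathcal P_d(1)$ with probability tending to one, and that
$$\theta^*=\frac{2\alpha a_i}{a_0+a_1}+o_{\mathbb P}(1).$$
The leading term is at most $\alpha-\alpha\lambda/8$ for $i=0$ and at least $\alpha+\alpha\lambda/8$ for $i=1$.

Take $\varepsilon=\alpha\lambda/10$, which is also small enough for Appendix C.1. A method that $\varepsilon$-tracks JAW then identifies the hypothesis with probability at least $1-\varepsilon-o(1)$.

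**Step 3: Indistinguishability.** The block memberships of the observations have the same law under both hypotheses, so we condition on them. With probability at least $1-2M/(k+1)!=1-o(1)$, each block contains at most $k$ training points and at most $k$ test points. Given the memberships, the blocks are independent.

Consider a block with $k'\le k$ test points. Condition on its training covariates, and reveal the signs of $V^\top G$ at those points, which can only help the method. There are at most $2^k$ sign patterns.

Fix one pattern, and let $f(V)$ be its indicator. Under hypothesis $i$, the joint density of this pattern and the test covariates, relative to $N(0,I_b)^{\otimes k'}$, is
$$h_i=\int\mathbb E_V\Big[f(V)\prod_{l\le k'}e^{rV^\top G_l-r^2/2}\Big]\pi_i(dr).$$
Let $\nu=\pi_1-\pi_0$, and let $V'$ be an independent copy of $V$. Then
$$\|h_1-h_0\|_2^2=\iint\mathbb E\big[f(V)f(V')\,e^{k'rr'V^\top V'}\big]\,\nu(dr)\,\nu(dr').$$

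Expand the exponential. The terms of degree at most $K$ vanish, because the moments match. For the others, $|\int r^j\,d\nu|\le2R^j$ and
$$\mathbb E|V^\top V'|^j\le\Big(\frac{(2j-1)!!}{b^j}\Big)^{1/2}\le\frac{j!}{b^{j/2}}.$$
Therefore
$$\|h_1-h_0\|_2^2\le4\sum_{j>K}\Big(\frac{kR^2}{\sqrt b}\Big)^j\le4\cdot2^{-K}.$$

Summing over sign patterns, one block contributes at most $2^{k-K/2}\le d^{-2}$ to the total variation distance. All blocks together contribute at most $1/d$. So the two laws of the data are $o(1)$ apart in total variation, which contradicts Step 2. ∎
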